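# Class Hierarchies Encode Every Covering Problem: Limits of Label Selection for Fréchet-Mean Adaptors

Claude

*Autonomous unpublished manuscript*

## Abstract

The Loki adaptor of Roberts et al. lets a classifier predict unobserved classes by taking a weighted Fréchet mean of the observed ones. The labels it can reach form the *locus* of the observed set. When every vertex of a tree is a label, the best classes to observe are easy to find. For *phylogenetic* trees, where only the leaves are labels, Roberts et al. give a heuristic and leave the complexity undetermined. We show that the loci of phylogenetic trees can simulate any system of covering inequalities in 0/1 variables. Our construction yields three lower bounds for trees with $N$ leaves: (i) finding a minimum locus cover is NP-hard, even on unweighted trees; (ii) on weighted trees, it is NP-hard to approximate within $c\log N$ for some $c>0$; and (iii) on weighted trees, choosing a batch of classes to maximize the locus is NP-hard to approximate within $N^{1-\varepsilon}$. The exponent in (iii) is optimal. All three bounds also hold when a label counts only if it is the unique Fréchet mean.

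## 1 Introduction

A pretrained classifier usually knows only a small part of its label space. Loki [1] extends its reach without training: it uses the predicted probabilities as weights and outputs the label with the least weighted squared distance to the observed classes. Which labels can be predicted then depends on which classes were observed.

Which classes should one observe? Roberts et al. [1] answer this at two extremes. In an arbitrary finite metric, finding the fewest classes that reach every label is NP-hard. In a tree whose vertices are all labels, the answer is the set of leaves.

The hierarchies in their ImageNet and CIFAR-100 experiments lie between these extremes, since only the leaves are classes. For such trees, [1] offers a covering heuristic with no size guarantee and an exhaustive rule for choosing one more class. One might expect the tree structure to give an exact algorithm, or at least a good greedy one.

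We show that it gives neither, unless P = NP. We construct trees in which some leaves act as Boolean variables and others as constraints. An unobserved constraint leaf can be predicted exactly when the observed variable leaves satisfy a prescribed linear inequality. The consequences are as follows.

| Label space | Minimum locus cover | Best batch of $k$ new classes |
|---|---|---|
| All vertices of a tree | The leaves [1] | Greedy is optimal [1, 7] |
| Leaves of an unweighted tree | **NP-hard** | **Densest-$k$-Subgraph-hard** |
| Leaves of a weighted tree | **NP-hard within $c\log N$** | **NP-hard within $N^{1-\varepsilon}$** |

We also give an unweighted tree on which the heuristic of [1] observes at least $N-4$ classes although three suffice.

## 2 Background

We first fix notation and state the two selection problems, and then describe related work.

**Problem Setting** The label space $\mathcal Y$ is the leaf set of a finite tree with path metric $d$, and $N=|\mathcal Y|$. A *weighted* tree has positive integer edge lengths written in binary. An *unweighted* tree has unit lengths and is listed explicitly. As in [1], internal vertices may have degree two.

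**Locus of the Fréchet Mean** For nonnegative weights $w$, not all zero, let
$$\Psi_w(y)=\sum_{s\in\mathcal Y}w_s\,d^2(y,s).$$
The *locus* $\Pi(\Lambda)$ of $\Lambda\subseteq\mathcal Y$ is the set of labels that minimize $\Psi_w$ over $\mathcal Y$ for some $w$ supported on $\Lambda$. We write $\Pi^*(\Lambda)$ for the labels that are the unique minimizer for some such $w$. Point masses show that $\Lambda\subseteq\Pi^*(\Lambda)\subseteq\Pi(\Lambda)$.

**Selection Problems** Following [1], $\Lambda$ is a *locus cover* if $\Pi(\Lambda)=\mathcal Y$, and an *identifying locus cover* if $\Pi^*(\Lambda)=\mathcal Y$. The first problem is to find a smallest cover. The second, *batch selection*, takes $\Lambda$ and $k$ and asks for a set $A$ with $|A|\le k$ that maximizes $|\Pi(\Lambda\cup A)|$.

### 2.1 Relation to Prior Work

**Locus Covers** The locus of the Fréchet mean was studied by Nye et al. [2], in a space whose points are trees. The closest work to ours is [1]. It computes $\Pi$ and $\Pi^*$ by linear programming, solves batch selection for $k=1$, and proves both cover problems NP-complete for metrics with nonzero distances in $\{1,2\}$. That reduction writes a graph directly into the distance matrix, which a tree metric does not permit. We borrow from it the use of anchor labels that every cover must contain. *We know of no earlier hardness result for either selection problem on phylogenetic trees.*

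**Selecting Points in Trees** Metric dimension [3] and geodetic set are easy on trees, and are NP-hard on graphs of larger constant width [4, 5]. Minimum consistent subset is NP-hard on trees [6], but its input also includes an arbitrary vertex coloring. If all vertices of a tree are labels, the locus is the subtree spanned by $\Lambda$ [1]. Batch selection is then the maximization of phylogenetic diversity, for which the greedy algorithm is optimal [7].

**Hardness Results Used** We use the NP-hardness of Vertex Cover and Subset Sum [8], and two inapproximability results.

- For each $\varepsilon>0$, Set Cover instances of size $s$ are NP-hard to approximate within $(1-\varepsilon)\ln s$ [9, Corollary 1.5].
- Almost-ETH is the hypothesis that 3SAT on $n$ variables has no $O(2^{n^{1-\gamma}})$-time algorithm for any $\gamma>0$. It implies that Densest $k$-Subgraph on $n$ vertices has no polynomial-time $2^{(\log n)^{1-\varepsilon}}$-approximation for any $\varepsilon\in(0,1)$ [10, Theorem 1].

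## 3 Framework

Our reductions pass through an intermediate problem about flows with capacities and costs. We define that problem and then show that Fréchet means on a tree simulate it.

### 3.1 Flow Systems

**Definition 3.1 (Core and flows).** A *core* is a nonempty finite set $\mathcal C$ partitioned into *tracks*. Each $s\in\mathcal C$ has a rational *price* $p_s\ge0$ and a rational *coupling* $\kappa_s\in(0,\frac12]$. Couplings on the same track are distinct. Set
$$\kappa(z,s)=\begin{cases}1&z=s,\\ \min(\kappa_z,\kappa_s)&z\ne s\text{ on the same track},\\0&\text{otherwise.}\end{cases}$$
A *flow* is a vector $u\in\mathbb R_{\ge0}^{\mathcal C}$. Its *volume*, *cost*, and *overload* at $z\in\mathcal C$ are
$$|u|=\sum_su_s,\qquad \operatorname{cost}(u)=\sum_sp_su_s,\qquad \operatorname{ov}_z(u)=\sum_s\kappa(z,s)u_s-p_z.$$

**Definition 3.2 (Probes and queries).** A *probe* consists of an integer $H$ and *queries* $(\theta_j,\tau_j)$, $j\in[m]$. Here $0\le\theta_1<\dots<\theta_m\le H-3$ are integers and each $\tau_j\ge0$ is rational. Put $U_j=(H-\theta_j)/3\ge1$. A set $\Lambda$ *strongly meets* query $j$ if some flow supported on $\Lambda\cap\mathcal C$ has
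$$|u|=U_j,\qquad \max_{z\in\mathcal C}\operatorname{ov}_z(u)\le\theta_j-1,\qquad \operatorname{cost}(u)\le\tau_j-1.$$
It *weakly meets* the query if some flow supported on $\Lambda\cap\mathcal C$ has
$$\big||u|-U_j\big|\le1,\qquad \max_{z\in\mathcal C}\operatorname{ov}_z(u)\le\theta_j+1,\qquad \operatorname{cost}(u)\le\tau_j+1.$$
A *flow system* is a core together with finitely many probes.

Only observed elements carry flow, but every element imposes an overload constraint. In the same way, only observed labels carry weight in a Fréchet mean, but every label competes to be the minimizer.

### 3.2 Simulating a Flow System with a Tree

Fix a flow system and an integer $M\ge1$. The associated label set $\mathcal Y$ consists of:

- the core $\mathcal C$ and two *hub anchors*;
- for each probe with $m$ queries, two *probe anchors* and $m+1$ *posts*;
- for each query, a *block* of $M$ *targets*.

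Let $L\ge2$ be an integer bounding $|\mathcal Y|$ and all $p_s$, $H$ and $\tau_j$. We also require that couplings are at least $1/L$, and that couplings on the same track differ by at least $1/L$.

**Lemma 3.3 (Simulation).** *In time polynomial in $|\mathcal Y|$, $\log L$ and the bit length of the system, one can construct a tree with leaf set $\mathcal Y$ and integer edge lengths at most $L^{O(1)}$ such that the following hold for all $\Lambda\subseteq\mathcal Y$.*

*(a) Every locus cover contains all anchors. It also contains $s\in\mathcal C$ in each of two cases: $s$ is alone on its track and some element of $\mathcal C$ has price at most $p_s-1$; or $s$ has the largest coupling on its track and the element with the next largest has price at most $p_s-1$.*

*(b) Suppose $\Lambda$ contains the hub anchors. If a flow $u$ supported on $\Lambda\cap\mathcal C$ has $|u|\le L$ and $\operatorname{ov}_z(u)\ge\operatorname{ov}_{z'}(u)+1$ for all $z'\neq z$, then $z\in\Pi^*(\Lambda)$.*

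*(c) Suppose $\Lambda$ contains the anchors of a probe with $\theta_1\ge1$, and an element of price at least $H$ that is alone on its track. Then the posts of that probe lie in $\Pi^*(\Lambda)$.*

*(d) If $\Lambda$ contains the anchors of a probe and strongly meets one of its queries, then the block of that query lies in $\Pi^*(\Lambda)$.*

*(e) If a target lies in $\Pi(\Lambda)\setminus\Lambda$, then $\Lambda$ weakly meets its query.*

The proof is in Appendix A.1. Its idea is that the core leaves lie at almost equal depth, with the price of a leaf as its excess depth. The targets of a block hang very close together on a separate branch. Along this row of targets the objective is a quadratic function of position. Its curvature measures the total weight outside the branch, and its slope measures the first moment of that weight. A target can beat both of its neighbors only if the slope is right and the curvature is large enough. Together these conditions bound the average depth of the weight, which is the cost constraint.

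## 4 Theoretical Results

We use the framework to answer three questions.

1. Which conditions on the observed set can the locus of a phylogenetic tree express?
2. How well can a minimum locus cover be approximated?
3. Can optimal next-class selection be extended to batches?

### 4.1 Universality of Phylogenetic Loci

A *covering system* has nonnegative integer coefficients $c_{ij}$ and positive integer demands $b_j$, for $i\in[n]$ and $j\in[m]$. A set $I\subseteq[n]$ *satisfies* constraint $j$ if $\sum_{i\in I}c_{ij}\ge b_j$.

**Definition 4.1 (Concave system).** A covering system is *concave* if it comes with positive integers $\sigma_1<\dots<\sigma_m$ and $\mu_1<\dots<\mu_m$ such that, for all $i$, $j$ and $l\ne j$,
$$q_{ij}:=\sigma_jc_{ij}-\mu_j>0\qquad\text{and}\qquad\sigma_lc_{ij}-q_{il}<\mu_j.$$

The next theorem places $R$ independent copies of a concave system in one tree. The copies share most of the labels that every cover must contain, which is what allows an unbounded approximation gap.

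**Theorem 4.2 (Universality).** *Take a concave system and integers $R,M\ge1$. Let $Q$ be $100$ times the largest of $n,m,R$ and all $c_{ij},b_j,\sigma_j,\mu_j,q_{ij}$. In time polynomial in $n,m,R,M$ and $\log Q$, one can construct a tree with $O(Rm(n+M))$ leaves and integer edge lengths at most $(MQ^{R^2})^{O(1)}$. Its leaves include the following disjoint groups, where $\rho\in[R]$: a set $\Lambda_0$ of size $n+3R+2$, selectors $x_i^\rho$, and blocks $B_j^\rho$ of size $M$. The number of leaves outside the blocks does not depend on $M$.*

*Every locus cover contains $\Lambda_0$. For every $\Lambda\supseteq\Lambda_0$, writing $I_\rho=\{i:x_i^\rho\in\Lambda\}$,*
$$\Pi(\Lambda)=\Pi^*(\Lambda)=\mathcal Y\setminus\bigcup_{(\rho,j):\ I_\rho\text{ violates constraint }j}\big(B_j^\rho\setminus\Lambda\big).$$

We prove this in Appendix A.2. Concavity is no restriction, as the first part of the next lemma shows. The second part gives concave systems with small numbers, which we need for unweighted trees.

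**Lemma 4.3 (Making a system concave).**

*(i) Any covering system can be converted in polynomial time into a concave one in which each constraint is satisfied by the same sets.*

*(ii) If $a_{ij}\in\{0,1\}$ and $G=2m+1$, then the coefficients $c_{ij}=Gj+a_{ij}$, with any demands, form a concave system with $\sigma_j=2j$ and $\mu_j=Gj^2$.*

*Proof.* (i) Replace each coefficient $a_{ij}$ by $\tilde a_{ij}=(n+1)a_{ij}+1$, and multiply each demand by $n+1$. Since $|I|\le n$, the satisfying sets are unchanged. Put $Z=1+2\max\tilde a_{ij}$ and multiply constraint $j$ by $Z^j$, so that $c_{ij}=Z^j\tilde a_{ij}$. Take $\sigma_j=2Z^j$ and $\mu_j=Z^{2j}$. Then $q_{ij}\ge Z^{2j}$ and $\sigma_lc_{ij}<Z^{l+j+1}$. The last quantity is at most $\mu_j$ when $l<j$, and at most $q_{il}$ when $l>j$.

(ii) Here $q_{ij}=Gj^2+2ja_{ij}>0$, and $\mu_j-\sigma_lc_{ij}+q_{il}\ge G(j-l)^2-2m>0$ for $l\ne j$. ∎

### 4.2 Optimal Label Subspaces

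**Theorem 4.4 (Complexity of phylogenetic locus covers).** *The following hold both for locus covers and for identifying locus covers.*

*(i) On unweighted trees, deciding whether there is a cover of at most a given size is NP-complete.*

*(ii) There is a constant $c>0$ such that, on weighted trees, approximating the minimum cover within $c\log N$ is NP-hard.*

*Proof.* The two kinds of cover coincide on the trees of Theorem 4.2. Membership in NP follows from the linear programs of [1].

(i) Take a Vertex Cover instance with $n$ vertices, $m\ge1$ edges, incidence matrix $(a_{ij})$ and budget $1\le k<n$. Use Lemma 4.3(ii) with demands $b_j=kGj+1$. A set with fewer than $k$ elements satisfies no constraint, since its sum is at most $(k-1)Gj+2$. A set with $k$ elements satisfies constraint $j$ exactly when it covers edge $j$.

Apply Theorem 4.2 with $R=1$ and $M=n$. A cover of size at most $|\Lambda_0|+k$ cannot contain a whole block. Hence such a cover exists exactly when the graph has a vertex cover of size $k$. The edge lengths are polynomial in $n$, so subdividing the edges gives an unweighted tree of polynomial size.

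(ii) Take a feasible Set Cover instance with $n$ sets, $m$ elements and optimum $\mathrm{opt}\ge1$. Apply Lemma 4.3(i), and then Theorem 4.2 with $R=n+2$ and $M=n$. In each copy, a locus cover contains either selectors that form a set cover or a whole block of $n\ge\mathrm{opt}$ leaves. The minimum locus cover therefore has size
$$n+3R+2+R\cdot\mathrm{opt}=R(\mathrm{opt}+4).$$
In a $\beta$-approximate cover, some copy contributes at most $\beta(\mathrm{opt}+4)\le5\beta\cdot\mathrm{opt}$ selectors and block leaves. This gives a set cover of at most that size: use the selectors if they form one, and all $n$ sets otherwise. Since $N=O(n^2m)$, the claim follows from [9]. ∎

Algorithm 1 of [1] adds the endpoints of leaf-to-leaf paths, longest first, until it has a cover. For this algorithm we have an unconditional bound, proved in Appendix A.4.

**Proposition 4.5 (The longest-path heuristic).** *For infinitely many $N$ there is an unweighted tree with an identifying locus cover of size $3$ on which the heuristic returns at least $N-4$ labels.*

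### 4.3 Active Selection in Batches

Any batch is an $N$-approximation, because the locus of a nonempty set has between $1$ and $N$ labels. On weighted trees this trivial guarantee has the best possible exponent.

**Theorem 4.6 (Complexity of batch selection).** *Fix $\varepsilon\in(0,1)$.*

*(i) Given a weighted tree, a set $\Lambda$ of two labels and a budget $k$, it is NP-hard to distinguish between the following cases:*

- *some $A$ with $|A|\le k$ has $|\Pi^*(\Lambda\cup A)|\ge N-N^\varepsilon$;*
- *every $A$ with $|A|\le k$ has $|\Pi(\Lambda\cup A)|\le N^\varepsilon$.*

*As $\varepsilon$ is arbitrary, batch selection is NP-hard to approximate within $N^{1-\varepsilon}$.*

*(ii) A $\beta$-approximation for batch selection on unweighted trees yields a $2\beta$-approximation for Densest $k$-Subgraph. Under Almost-ETH, no polynomial-time algorithm achieves $\beta=2^{(\log N)^{1-\varepsilon}}$.*

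The proof is in Appendix A.3. In particular, unless P = NP, repeatedly applying the optimal one-class rule of [1] does not guarantee a ratio of $N^{1-\varepsilon}$ on weighted trees.

## 5 Conclusion

Restricting the labels of a tree to its leaves makes label selection hard. The resulting loci express arbitrary covering constraints, minimum covers are at least as hard to approximate as Set Cover up to a constant factor, and the trivial ratio for batch selection has the optimal exponent. Guarantees for Loki that beat these bounds must therefore use more than the fact that the hierarchy is a tree.

---

Appendix A contains the remaining proofs, and Appendix B states the limits of the results.

## A Deferred Proofs

### A.1 Proof of Lemma 3.3 (simulation)

Put $\delta=L^{-C_1}$ and $\eta=\delta^3$, where $C_1$ is a sufficiently large absolute integer. In this proof, $O(x)$ denotes a quantity of absolute value at most $L^{C_0}x$, for an absolute constant $C_0$ independent of $C_1$.

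We first use real edge lengths and round them at the end. To allow for rounding, we show in (b)–(d) that the desired label wins by at least $\delta^8$ under weights of total at most $2$. In (e) we assume only that the target is within $O(\delta^{10})$ of the minimum.

**Construction.** The tree has a hub $o$. Write $r_s=d(o,s)$. Join the two hub anchors to $o$ by edges of length $11$.

Each track is a separate path from $o$. Hang each of its elements $s$ from the point at distance $1-\sqrt{1-\kappa_s}$ from $o$, by an edge whose length makes $r_s=1+\delta p_s$. The path ends at the last such point. Then
$$d^2(z,s)=4-4\kappa(z,s)+O(\delta)\qquad(z,s\in\mathcal C).\tag{1}$$

Each probe is a separate path of length $2$ from $o$. Join its two anchors to the far end by edges of length $9$. Call its posts and targets *sensors*, and list them as $y_0,\dots,y_{m(M+1)}$. The posts are the $y_{j(M+1)}$ for $0\le j\le m$. Block $j$ consists of the sensors strictly between $y_{(j-1)(M+1)}$ and $y_{j(M+1)}$.

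*Step $e$* goes from $y_e$ to $y_{e+1}$, and *belongs to query $j$* if $(j-1)(M+1)\le e<j(M+1)$. Put $S_j=4U_j+\delta\tau_j$ and $h_0=0$. For a step $e$ belonging to query $j$, put
$$h_{e+1}-h_e=2\eta S_j+(2e+1)\eta^2U_j.$$
Define
$$r_e=3+e\eta,\qquad\alpha_e=\sqrt{144-24\delta H-6\delta h_e}.$$
Hang $y_e$ from the point at distance $(r_e-\alpha_e+11)/2=1+O(\delta)$ from $o$, by an edge of length $(r_e+\alpha_e-11)/2=2+O(\delta)$. Thus $y_e$ has distance $r_e$ from $o$ and distance $\alpha_e$ from each anchor of its probe. The attachment points advance by at least $\eta/2$ per step, so
$$d(y_e,y_f)=\alpha_e+r_f-11\qquad(e<f).\tag{2}$$

**The objective.** Fix a probe. Suppose its anchors have total weight $1$, its sensors have weight $0$, and each leaf $s$ outside the probe has weight $6\delta u_s$. Put
$$U=\sum_su_s,\qquad P=\sum_su_s\frac{r_s-1}{\delta},\qquad S=4U+\delta P=\sum_su_s(3+r_s).$$
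If $u$ is supported on $\mathcal C$, then $U$ and $P$ are its volume and cost. In general $\Psi(y_e)=\alpha_e^2+6\delta\sum_su_s(r_e+r_s)^2$. Hence a step $e$ belonging to query $j$ satisfies the exact identity
$$\Psi(y_{e+1})-\Psi(y_e)=6\delta\eta\big[\,2(S-S_j)+(2e+1)\eta(U-U_j)\,\big].\tag{3}$$

Now suppose $u$ is supported on $\mathcal C$ and $U=O(1)$. Each anchor has distance $12+\delta p_z$ from $z\in\mathcal C$, so (1) gives
$$\Psi(z)=144+24\delta\big(U-\operatorname{ov}_z(u)\big)+O(\delta^2).\tag{4}$$
Also $\Psi(y_e)=144+24\delta(4U-H)+O(\delta^2)$. Therefore
$$\Psi(z)-\Psi(y_e)=24\delta\big(H-3U-\operatorname{ov}_z(u)\big)+O(\delta^2).\tag{5}$$

In (c) and (d) we give each of the two anchors weight $\frac12$. These anchors then have objective at least $18^2/2=162$. All other anchors, and the sensors of other probes, have objective at least $14^2$. So only the core and the sensors of the chosen probe can be minimizers.

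**Part (a).** Let $y$ be a leaf and $v$ the nearest vertex of degree at least three. Suppose another leaf $z$ has $d(z,v)<d(y,v)$. Then every leaf $s\ne y$ satisfies
$$d(z,s)\le d(z,v)+d(v,s)<d(y,s).\tag{6}$$
So $y\in\Pi(\Lambda)$ implies $y\in\Lambda$. For a hub anchor take $z\in\mathcal C$, and for a probe anchor take a sensor of its probe. For the two cases in $\mathcal C$, take the cheaper element named in the statement. In every case $d(y,v)-d(z,v)\ge\delta$.

**Part (b).** Put weight $\frac12$ on each hub anchor and $6\delta u_s$ on $s\in\mathcal C$. Formula (4) still holds, and every leaf outside $\mathcal C$ has objective at least $14^2$. Thus $z$ wins by at least $24\delta-O(\delta^2)$.

**Part (c).** Consider the post $y_{j(M+1)}$. Take $\theta=\theta_j+\frac12$ if $j\ge1$, and $\theta=\theta_1-\frac12$ if $j=0$. Place a flow of volume $U=(H-\theta)/3$ on the given element. All overloads are at most $0$ and $\theta\ge\frac12$. By (5), every sensor beats the core by at least $11\delta$.

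For each query $l$ we have $S-S_l=\frac43(\theta_l-\theta)+O(\delta)$. By (3), the objective falls by at least $\delta\eta$ on each step before the post, and rises by at least $\delta\eta$ on each step after it.

**Part (d).** Let $y_e$ be a target in block $j$, and take a flow that strongly meets query $j$. Its cost is some $P_0\le\tau_j-1$. Multiply the flow by
$$\zeta=\frac{S_j+e\eta U_j}{4U_j+\delta P_0+e\eta U_j}=1+\frac{\delta(\tau_j-P_0)}{4U_j+\delta P_0+e\eta U_j}.$$
The denominator lies between $4U_j$ and $5U_j$. So $\zeta=1+O(\delta)$, and the new flow satisfies
$$U-U_j\ge\delta/5,\qquad S-S_j=-e\eta(U-U_j).$$
By (3), a step $f$ belonging to query $j$ changes the objective by $6\delta\eta^2(2(f-e)+1)(U-U_j)$. This is at most $-\delta^8$ for $f<e$ and at least $\delta^8$ for $f\ge e$.

For $l\ne j$ we have $S-S_l=\frac43(\theta_l-\theta_j)+O(\delta)$, so the remaining steps also have the required signs. Finally, $H-3U-\operatorname{ov}_z\ge1-O(\delta)$ for all $z\in\mathcal C$. By (5), $y_e$ beats the core by at least $\delta$.

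**Part (e).** Let $y_e\notin\Lambda$ be a target in block $j$. Let $w$ be probability weights on $\Lambda$ with $\Psi(z)\ge\Psi(y_e)-O(\delta^{10})$ for every leaf $z$. Below, "sensor" and "anchor" refer to the probe of $y_e$.

*The sensors carry little weight.* Let $f\ne e$. The attachment points and pendant lengths of $y_e$ and $y_f$ differ by $O(\eta)$. Their distances to any third leaf therefore differ by $O(\eta)$. All distances are at most $22$ and $w_{y_e}=0$, so
$$-O(\delta^{10})\le\Psi(y_f)-\Psi(y_e)\le O(\eta)-w_{y_f}d^2(y_e,y_f).$$
Since $d(y_e,y_f)\ge3$, the sensors have total weight $O(\eta)$.

*They contribute little curvature.* Put $\Delta_\pm=\Psi(y_{e\pm1})-\Psi(y_e)$. Fix $f\ne e$. For $i\in\{e-1,e,e+1\}$, let
$$D_i=(\alpha_f+r_i-11)^2\ \text{ if }f<e,\qquad D_i=(\alpha_i+r_f-11)^2\ \text{ if }f>e.$$
By (2), $d^2(y_i,y_f)\le D_i$, with equality unless $i=f$. In particular, equality holds at $i=e$.

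Steps $e-1$ and $e$ both belong to query $j$. So $h$ has first differences $O(\eta)$, and its second difference at $e$ is $2\eta^2U_j$. It follows that $\alpha$, and hence $D$, has first differences $O(\eta)$ and second difference $O(\eta^2)$ at $e$. Summing over $f$, the sensors contribute at most $\pm\xi+O(\eta^3)$ to $\Delta_\pm$, for a single number $\xi=O(\eta^2)$.

*The anchors carry almost all the weight.* A leaf $s$ outside the probe contributes at most $-\eta w_s$ to $\Delta_-$. The anchors contribute $O(\delta\eta)$, and the sensors at most $O(\eta^2)$. Since $\Delta_-\ge-O(\delta^{10})$, the total weight outside the probe is $O(\delta)$.

Rescale $w$ by a factor $1+O(\delta)$ so that the anchors have total weight $1$. Write $w_s=6\delta u_s$ for leaves outside the probe. Then $U=O(1)$.

*Volume and cost.* Put $X=S-S_j+e\eta(U-U_j)$. Adding the sensor contribution to (3) gives
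$$-O(\delta^{10})\le\Delta_\pm\le6\delta\eta\big[\pm2X+\eta(U-U_j)\big]\pm\xi+O(\eta^3).$$
The sum of these two inequalities gives $U\ge U_j-O(\delta^2)$. Taken separately, they give $X=O(\delta^2)$, and hence
$$4(U-U_j)+\delta(P-\tau_j)=O(\delta^2).$$
Consequently $P\le\tau_j+O(\delta)$. Every leaf has $r_s\ge1$, so $P\ge0$, and therefore $U=U_j+O(\delta)$.

*Overloads.* Leaves outside $\mathcal C$ have $r_s\ge3$, so they carry at most $\delta P/2=O(\delta)$ of $u$. Let $u'$ be the restriction of $u$ to $\mathcal C$. It has volume $U_j+O(\delta)$ and cost at most $\tau_j+O(\delta)$.

Replacing $u$ by $u'$ and deleting the sensor weights changes each objective value by $O(\delta^2)$. Formula (5) holds however the weight is divided between the two anchors, and it gives
$$\operatorname{ov}_z(u')\le H-3|u'|+O(\delta)=\theta_j+O(\delta)\qquad(z\in\mathcal C).$$
Since $u'$ is supported on $\Lambda$, the query is weakly met.

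**Rounding.** Replace the depth of every vertex by a multiple of $\delta^{10}$ within $\delta^{10}$ of it. This requires only square roots of rationals to $O(\log L)$ bits. Every edge had length at least $\eta/2$, so all lengths stay positive. Distances and objective values change by $O(\delta^{10})$, which preserves (a)–(e). Multiplying by $\delta^{-10}$ gives integer lengths at most $L^{O(1)}$. ∎

### A.2 Proof of Theorem 4.2 (universality)

**Construction.** Put $\gamma_\rho=Q^{-4-2(R-\rho)}$ and $\omega_\rho=Q^{(4R+8)\rho}$. The core has the following elements, for $i\in[n]$, $j\in[m]$ and $\rho\in[R]$.

| Element | Track | Coupling | Price |
|---|---|---|---|
| gate $g_{ij}^\rho$ | $i$ | $\gamma_\rho\sigma_j$ | $\omega_\rho\gamma_\rho q_{ij}$ |
| selector $x_i^\rho$ | $i$ | $\gamma_\rho Q$ | $\omega_\rho Q$ |
| tip $t_i$ | $i$ | $1/2$ | $\omega_{R+1}$ |
| reservoir $v^\rho$ | its own | $1/2$ | $2\omega_\rho Q$ |

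There is one probe for each $\rho$. It has $H=\omega_\rho Q$ and queries
$$\theta_j=\omega_\rho\gamma_\rho\mu_j,\qquad\tau_j=2\omega_\rho QU_j-\omega_\rho^2Q\big(b_j-\tfrac12\big).$$
Here $\omega_\rho Q/4\le U_j\le\omega_\rho Q/3$, so $\tau_j\ge0$.

Apply Lemma 3.3 with $L=M\omega_{R+1}^2$, and let $B_j^\rho$ be block $j$ of probe $\rho$. This gives the stated size and time bounds. Let $\Lambda_0$ consist of the $n$ tips, the $R$ reservoirs and the $2R+2$ anchors. Every locus cover contains $\Lambda_0$ by Lemma 3.3(a), comparing $t_i$ with $x_i^R$ and $v^\rho$ with $x_1^\rho$.

**Separation of the copies.** Fix $\Lambda\supseteq\Lambda_0$ and $\rho$. Write $\omega=\omega_\rho$, $\gamma=\gamma_\rho$ and $I=I_\rho$. Call an element *earlier* if its superscript is less than $\rho$. Call it *later* if its superscript exceeds $\rho$ or it is a tip. The definitions give:

- $\gamma\le Q^{-4}$ and $\omega\gamma\ge Q^8$;
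- earlier elements have price at most $\omega\gamma$;
- earlier gates and selectors have coupling at most $\gamma/Q$;
- later elements have price at least $Q^4\omega/\gamma$.

We also use the bounds $u_z-p_z\le\operatorname{ov}_z(u)\le|u|-p_z$, which hold for every flow.

**Leaves outside the blocks lie in $\Pi^*(\Lambda)$.** For the posts, apply Lemma 3.3(c) with $v^\rho$. For gates and selectors, place a flow of volume $\phi\le4\omega/\gamma$ on $t_i$. Later elements, and elements on other tracks, then have overload at most $0$.

Take $\phi=\omega c_{ij}$. The gate $g_{ij}^\rho$ has overload $\omega\gamma\mu_j$. By concavity and integrality, each $g_{il}^\rho$ with $l\ne j$ has overload at most $\omega\gamma(\mu_j-1)$. Earlier elements have overload at most $\omega\gamma/100$, and $x_i^\rho$ has negative overload. Lemma 3.3(b) gives $g_{ij}^\rho\in\Pi^*(\Lambda)$.

Take $\phi=4\omega/\gamma$. Now $x_i^\rho$ has overload $3\omega Q$, and every other element has overload at most $\omega Q/25$. So $x_i^\rho\in\Pi^*(\Lambda)$.

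**A satisfied constraint gives a strongly met query.** Suppose $\sum_{i\in I}c_{ij}\ge b_j$. For $i\in I$ put
$$\phi_i=c_{ij}\,\frac{b_j-\frac14}{\sum_{i'\in I}c_{i'j}}\le c_{ij}-\frac{25}{Q}.$$
Place flow $\omega\phi_i$ on $x_i^\rho$, and the remaining volume $U_j-\omega(b_j-\frac14)\ge0$ on $v^\rho$. The cost is $\tau_j-\omega^2Q/4$.

For $i\in I$ and any $l$, the gate $g_{il}^\rho$ has overload
$$\omega\gamma(\sigma_l\phi_i-q_{il})\le\omega\gamma(\mu_j-25/Q)\le\theta_j-1.$$
Earlier elements have overload at most $\omega\gamma/100\le\theta_j-1$. Every remaining element has price at least $U_j$ or lies on a track without flow, so its overload is at most $0$. Query $j$ is strongly met, and Lemma 3.3(d) gives $B_j^\rho\subseteq\Pi^*(\Lambda)$.

**A weakly met query gives a satisfied constraint.** Suppose a leaf of $B_j^\rho\setminus\Lambda$ lies in $\Pi(\Lambda)$. By Lemma 3.3(e), some flow $u$ on $\Lambda$ weakly meets query $j$. Its saving relative to the price of $v^\rho$ is
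$$\sum_su_s(2\omega Q-p_s)\ge2\omega Q(U_j-1)-\tau_j-1\ge\omega^2Q\,(b_j-0.6).\tag{7}$$
We bound the left side from above. Later elements and $v^\rho$ contribute at most $0$.

Earlier elements and the gates of copy $\rho$ have price at most $\omega\gamma Q/100$. Each of them therefore carries flow at most $p_s+\theta_j+1\le\omega\gamma Q$. There are at most $Q^3/100$ of them, so they contribute at most $2\omega^2\gamma Q^5/100\le\omega^2Q/50$.

The selector $x_i^\rho$ carries flow only if $i\in I$. The overload bound at $g_{ij}^\rho$ gives
$$\gamma\sigma_ju_{x_i^\rho}\le\omega\gamma(q_{ij}+\mu_j)+1=\omega\gamma\sigma_jc_{ij}+1.$$
Thus $u_{x_i^\rho}\le\omega(c_{ij}+1/Q)$, and these selectors contribute at most $\omega^2Q\big(\sum_{i\in I}c_{ij}+0.01\big)$.

Comparing with (7) gives $\sum_{i\in I}c_{ij}\ge b_j-0.63$. By integrality, $I$ satisfies constraint $j$. Together with $\Lambda\subseteq\Pi^*(\Lambda)$, these three steps prove the formula for the locus. ∎

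### A.3 Proof of Theorem 4.6 (complexity of batch selection)

**Weighted trees.** We reduce from the following problem: given positive integers $a_1,\dots,a_n$, $b$ and $k\le\min(n,b)$, decide whether exactly $k$ of the $a_i$ can be chosen to sum to $b$. Subset Sum reduces to it by appending as many zeros as there are numbers, adding one to every number, and adjusting the target. The prices below adapt the familiar encoding of Subset Sum as a fixed-charge flow problem.

Put $Q=100\max(n,b,a_1,\dots,a_n)$, $\gamma=Q^{-4}$ and $\omega=Q^8$. Track $i$ has two elements:

- a gate $g_i$ with coupling $\gamma$ and price $\gamma\omega a_i+1$;
- a selector $x_i$ with coupling $\frac12$ and price $\omega Q(2-1/a_i)$.

There is one probe, with $H=3\omega b$. Its single query has $\theta_1=0$ and $\tau_1=\omega^2Q(2b-k)+1$, so $U_1=\omega b$.

There are $N_0=2n+6$ leaves outside the block. Take $M=(2N_0)^{\lceil1/\varepsilon\rceil}$, so that $2N_0\le N^\varepsilon$. Apply Lemma 3.3 with $L=MQ^{20}$, and let $\Lambda$ be the two probe anchors.

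Suppose $|I|=k$ and $\sum_{i\in I}a_i=b$. Let $A=\{x_i:i\in I\}$, and place flow $\omega a_i$ on each $x_i\in A$. The volume is $U_1$, every overload is at most $-1$, and the cost is $\tau_1-1$. By Lemma 3.3(d), $|\Pi^*(\Lambda\cup A)|\ge M\ge N-N^\varepsilon$.

Conversely, suppose $|A|\le k$ and $|\Pi(\Lambda\cup A)|>N^\varepsilon\ge N_0+k$. Then the locus contains an unobserved target, so some flow $u$ supported on $A$ weakly meets the query. Let $I=\{i:x_i\in A\}$ and write $u_{x_i}=\omega a_i\phi_i$. The overload bound at $g_i$ gives
$$u_{g_i}\le Q^4a_i+2\qquad\text{and}\qquad\phi_i\le1+2Q^{-4}.$$
In particular, the gates carry total flow at most $\omega Q^{-2}/100$. The volume and cost bounds give
$$\omega^2Qk-2\omega Q-2\le\sum_su_s(2\omega Q-p_s)\le\omega^2Q\Big(\sum_{i\in I}\phi_i+Q^{-2}/50\Big).$$
Hence $\sum_{i\in I}\phi_i\ge k-Q^{-2}$. With the upper bound on each $\phi_i$, this forces $|I|=k$ and $\sum_{i\in I}|\phi_i-1|\le2Q^{-2}$.

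The volume bound also gives $\big|\sum_{i\in I}a_i\phi_i-b\big|\le Q^{-2}$. Since $a_i\le Q/100$, we obtain $\big|\sum_{i\in I}a_i-b\big|<1$. So $I$ is a solution, which proves (i).

**Unweighted trees.** Take a graph with $n$ vertices, $m\ge1$ edges and incidence matrix $(a_{ij})$, and let $2\le k\le n$. Use Lemma 4.3(ii) with demands $b_j=kGj+2$. A set of fewer than $k$ vertices satisfies no constraint. A set of $k$ vertices satisfies constraint $j$ exactly when it contains both ends of edge $j$.

Apply Theorem 4.2 with $R=1$ and $M=N_0+k$, where $N_0$ is now the number of leaves outside the blocks of that tree. Subdividing gives an unweighted tree of size polynomial in $n$. For $|A|\le k$, let $E(A)$ be the number of induced edges if $A$ consists of $k$ selectors, and $0$ otherwise. Then
$$M\,E(A)\le|\Pi(\Lambda_0\cup A)|\le M\,(E(A)+1).$$
Let $\mathrm{opt}$ be the largest number of edges induced by $k$ vertices. A $\beta$-approximate batch has $E(A)+1\ge\mathrm{opt}/\beta$, so $\max(E(A),1)\ge\mathrm{opt}/(2\beta)$. One edge is always achievable, so this is a $2\beta$-approximation. Since $N$ is polynomial in $n$, the last claim follows from [10]. ∎

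### A.4 Proof of Proposition 4.5 (the longest-path heuristic)

Take a path $v_{-n},\dots,v_n$ with $n\ge5$. Attach a leaf $y_i$ to $v_i$ by one edge for $0<|i|\le n-3$. Attach a leaf $y_0$ to $v_0$ by a path of three edges. Counting $v_{\pm n}$, there are $N=2n-3$ leaves.

For $0<|i|\le n-3$, put weights $(n+1\pm i)/(2n+2)$ on $v_{\pm n}$. Then
$$\Psi(y_l)=(l-i)^2+(n+1)^2-i^2\quad(l\ne0),\qquad\Psi(y_0)=(n+3)^2,$$
and
$$\Psi(v_{\pm n})\ge(n+1-|i|)\frac{2n^2}{n+1}>(n+1-|i|)(2n-2)\ge(n+1)^2-i^2.$$
So $y_i$ is the unique minimizer, and $\{v_{-n},v_n,y_0\}$ is an identifying cover.

Since $d(y_1,v_0)<d(y_0,v_0)$, inequality (6) shows that every cover contains $y_0$. Paths ending at $y_0$ have length at most $n+3$. Every leaf other than $y_0,y_{\pm1},y_{\pm2}$ is an endpoint of a path of length at least $n+4$. The heuristic adds all of these leaves before $y_0$, so it returns at least $N-4$ labels. ∎

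## B Limitations

We do not know whether the logarithmic bound in Theorem 4.4(ii) is tight. That bound and Theorem 4.6(i) use exponentially large edge lengths, written with polynomially many bits. On unweighted trees we prove only exact NP-hardness for minimum covers, so a constant-factor approximation remains possible there.

Our unweighted trees contain long paths of degree-two vertices. The results therefore do not rule out efficient algorithms for hierarchies of bounded depth. Finally, as in [1], the locus allows all probability weights, and a particular classifier may produce only some of them.
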